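# Control of Directional Errors by Running Sums of $p$-Values in Fixed Sequence Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ two-sided hypotheses are tested in a fixed order and that each rejection carries a claim about sign. Under arbitrary dependence, the known fixed sequence procedures control the mixed directional familywise error rate (mdFWER) by halving the level at each step or by using the common level $2\alpha/(n+1)$. Both charge a rejection half of its *level*. We ask whether it can be charged half of its *observed $p$-value*, which amounts to choosing the critical constants after seeing the data. In general this can multiply the mdFWER by a factor of order $n$. We show that for every symmetric location family, and for $t$ statistics, the factor is at most 2, whatever the dependence and the number of hypotheses. The resulting rule makes every rejection of every monotone fixed sequence procedure that is valid for these families. With a monotone likelihood ratio in addition, as for $z$ and $t$ statistics, one may keep rejecting while the sum of the $p$-values is at most $4\alpha/5$, and the constant $4/5$ is sharp. In the same class the best common level is asymptotic to $\alpha\sqrt{2/n}$, which answers a question of Grandhi, Guo and Romano.

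## 1 Introduction

A two-sided rejection is usually reported together with a sign, and a wrong sign is called a directional or type 3 error. The mdFWER of a multiple testing procedure is the probability that it commits at least one error of type 1 or type 3. For the classical stepwise procedures, Shaffer (1980) and Finner (1999) obtained control under independence, or conditional independence, and conditions on the marginal distributions. Later work includes Westfall, Bretz and Tobias (2013), Guo and Romano (2015) and Heller and Solari (2024). Bauer et al. (1986) showed how little can be gained without distributional assumptions.

When the hypotheses are ordered in advance, testing each at level $\alpha$ until the first acceptance controls type 1 errors under any dependence (Maurer, Hothorn and Lehmacher, 1995). Grandhi, Guo and Romano (2016), hereafter GGR, showed that this fails for the mdFWER. A sign error at level $\alpha_j$ has probability at most $\alpha_j/2$, so their Bonferroni argument gives mdFWER control for any critical constants with

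$$\alpha_k+\tfrac12\sum_{j<k}\alpha_j\le\alpha,\qquad k=1,\dots,n. \tag{1}$$

GGR proposed two such sequences. For $\alpha_i=\alpha/2^{i-1}$ they proved that no single constant can be raised. For $\alpha_i\equiv2\alpha/(n+1)$ they left open whether the constant can be improved. They obtained larger constants by restricting the dependence.

Condition (1) takes no account of the evidence. A first rejection with $P_1=10^{-8}$ costs as much as one with $P_1=0.049$. It is natural to ask whether the unused part of each level can be returned, that is, whether $\alpha_j$ may be replaced by $P_j$ in (1). We have not found this question in the literature. We show that for the usual test statistics the answer is yes, up to a small constant factor. The reason is that a statistic which often gives small $p$-values with the wrong sign cannot also give very small $p$-values with the right sign too often. The observed $p$-values therefore pay for the sign errors that might have been made.

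Levels that depend on an earlier $p$-value were used by Li and Mehrotra (2008) for type 1 errors, and running sums of transformed $p$-values were used by G'Sell et al. (2016) and Li and Barber (2017) for the false discovery rate. Those results rest on independence or on a model for the dependence. The recent ordered procedures of Grandhi et al. (2026) concern the false discovery rate and use earlier decisions only. Our key lemma is a form of Young's (1912) inequality. The last step to the factor 2 is the one that makes twice an average of $p$-values a $p$-value (Rüschendorf, 1982; Meng, 1994; Wang, 2024).

Throughout, the hypotheses are

$$H_i:\theta_i=0\quad\text{vs.}\quad H_i':\theta_i\ne0,\qquad i=1,\dots,n,$$

and $0<\alpha<1/2$. The statistic $T_i$ has a continuous distribution that is stochastically increasing in $\theta_i$. Its null distribution function $F$ is strictly increasing and symmetric about 0. The family may depend on $i$, although the notation does not show this. We write

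$$P_i=2F(-|T_i|),\qquad Q_i=P_i/2 .$$

A rejection of $H_i$ declares that $\theta_i$ has the sign of $T_i$. For a false null hypothesis, the probabilities of a right and a wrong claim are

$$R_i(x)=\Pr(Q_i\le x,\ \theta_iT_i>0),\qquad W_i(x)=\Pr(Q_i\le x,\ \theta_iT_i<0).$$

These functions are continuous and nondecreasing, vanish at 0, and are constant for $x\ge1/2$. Stochastic monotonicity gives $W_i(x)\le x$. All our assumptions concern marginal distributions. The joint distribution of $T_1,\dots,T_n$ is always arbitrary.

Section 2 answers the question above, and Section 3 finds the sharp constant for the plain sum of the $p$-values. Section 4 treats fixed critical constants. Section 5 gives a variant that tests $H_1$ at the full level. An example and conclusions follow in Sections 6 and 7, and the proofs are in Section 8.

## 2 The mdFWER Control With Constants Chosen After the Data

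Fix a budget $0<\gamma\le1/2$ and a rate $\lambda\ge1/2$.

**Procedure 1 (Directional running sum procedure).**

- Step 1: If $P_1>\gamma$, stop without a rejection. Otherwise reject $H_1$, declare the sign of $T_1$, and go to Step 2.
- Step $i$: If $P_i+\lambda\sum_{j<i}P_j>\gamma$, stop. Otherwise reject $H_i$, declare the sign of $T_i$, and go to Step $i+1$.

With $\gamma=\alpha$ and $\lambda=1/2$, Procedure 1 rejects $H_k$ exactly when *some* sequence of constants satisfying (1) would reject it. One such sequence is $\alpha_j=P_j$ for $j\le k$ and $\alpha_j=0$ for $j>k$. This version therefore describes an analyst who chooses the constants after seeing the data.

**Assumption 1 (Reciprocity).** For each false null hypothesis $H_i$ and all $x,y\in(0,1/2]$,

$$R_i(x)>y\quad\text{implies}\quad W_i(y)\le x. \tag{2}$$

Because $W_i\le1/2$ and $W_i$ is constant beyond $1/2$, (2) then holds for all $x,y>0$.

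**Lemma 1.** *Assumption 1 holds in each of the following cases.*

(i) *$T_i$ follows a symmetric location family, that is, $T_i-\theta_i$ has distribution function $F$.*

(ii) *$T_i$ has a noncentral $t$ distribution with noncentrality $\theta_i$ and any degrees of freedom.*

Part (i) includes the Cauchy family, which Shaffer (1980) and GGR used for counterexamples under independence.

Write $E[X;G]=E[X\mathbf 1_G]$. The next lemma says how right claims pay for wrong ones.

**Lemma 2.** *Suppose that Assumption 1 holds and $H_i$ is false. Let $C\subset\{\theta_iT_i>0\}$ and $D\subset\{\theta_iT_i\le0\}$ be events of probabilities $m$ and $d$. Then*

$$E[\min(Q_i,d);C]+E[Q_i;D]\ge md\qquad\text{and}\qquad E[Q_i;D]\ge d^2/2 .$$

The events $C$ and $D$ may depend on all the statistics, which is why no dependence assumption will be needed. Let

$$\tau=\min\{i:\theta_iT_i\le0\},\qquad\min\emptyset=\infty .$$

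This is the first position at which a rejection would be an error. A fixed sequence procedure errs if and only if $\tau<\infty$ and $H_\tau$ is rejected.

**Lemma 3.** *Under Assumption 1, for every $k\le n$ and every event $G\subset\{k\le\tau<\infty\}$,*

$$E\Big[Q_\tau+\tfrac12\sum_{k\le j<\tau}Q_j;\ G\Big]\ge\tfrac14\Pr(G)^2 .$$

Call a fixed sequence procedure *monotone* if it tests $H_i$ at a level $\alpha_i(P_1,\dots,P_{i-1})$ that is nonincreasing in each argument, and stops at the first acceptance. Procedure 1 is monotone, and so is every procedure with fixed constants.

**Theorem 1.** *For Procedure 1 with $\gamma=\alpha$ and $\lambda=1/2$, the following statements hold.*

(i) *Under Assumption 1 and arbitrary dependence, $\mathrm{mdFWER}\le2\alpha$ for every $n$. For $n\ge2$, the factor 2 cannot be replaced by a number below $3/2$.*

(ii) *Suppose that a monotone fixed sequence procedure controls the mdFWER at level $\alpha$ for all symmetric location families under arbitrary dependence. Then, at every vector of $p$-values in $(0,1)^n$, each of its rejections is also made by Procedure 1.*

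Thus a single rule makes all the rejections of all valid monotone procedures, at no more than twice their error level. It does not involve $n$, so it also applies to an unending sequence of hypotheses.

**Remark 1.** Put $P^*=P_\tau+\frac12\sum_{j<\tau}P_j$ if $\tau<\infty$, and $P^*=1$ otherwise. By Lemma 3, $E[P^*;G]\ge\Pr(G)^2/2$ for every event $G$. Hence $P^*$ is a p\*-variable in the sense of Wang (2024), although all its terms, except possibly the last, come from false null hypotheses.

**Remark 2.** Assumption 1 cannot be omitted. For the family $\frac12N(0,1)+\frac12N(\theta_i,1)$, the supremum of the mdFWER of Procedure 1 is at least $\min(1/2,\,n\gamma/4)$, for every $\lambda$. This family even satisfies Assumption 2 below.

## 3 The mdFWER Control by the Sum of the $p$-Values

Theorem 1 gives control at level $\alpha$ with the budget $\gamma=\alpha/2$. A higher rate $\lambda$ allows a budget much closer to $\alpha$. The exact exchange between the two can be found under one more marginal condition.

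**Assumption 2 (Monotone likelihood ratio).** The likelihood ratio of $T_i$ under $\theta_i$, relative to its null distribution, is nondecreasing if $\theta_i>0$ and nonincreasing if $\theta_i<0$.

This is implied by the monotone likelihood ratio assumption of GGR. It holds for location families with a log-concave density and for the noncentral $t$ family (Kruskal, 1954). If $\theta_i>0$ and $\Lambda$ is the likelihood ratio, then for $x\le1/2$,

$$R_i(x)=\int_0^x\Lambda(F^{-1}(1-u))\,du,\qquad W_i(x)=\int_0^x\Lambda(F^{-1}(u))\,du .$$

So Assumption 2 makes $R_i$ concave and $W_i$ convex on $[0,1/2]$. The same holds for $\theta_i<0$.

**Theorem 2.** *Let $\lambda\ge1$. For Procedure 1, every $n$ and arbitrary dependence, the following statements hold.*

(i) *Under Assumption 1,*
$$\mathrm{mdFWER}\le\gamma\Big(1+\frac1{2\lambda}\Big).$$

(ii) *Under Assumptions 1 and 2,*
$$\mathrm{mdFWER}\le\gamma\Big(1+\frac1{4\lambda}\Big).$$

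(iii) *For every $n\ge2$, the bound in (ii) is attained with Laplace location marginals.*

Under both assumptions, the worst case for any number of hypotheses is therefore the same as for two. The choice $\lambda=1$ gives the simplest rule.

**Corollary 1.** *Reject $H_1,\dots,H_k$, with directional decisions, for the largest $k$ such that*

$$P_1+\dots+P_k\le\tfrac45\alpha . \tag{3}$$

*Under Assumptions 1 and 2, and in particular for arbitrarily dependent $z$ or $t$ statistics, this procedure strongly controls the mdFWER at level $\alpha$. For $n\ge2$, no constant above $4/5$ is valid over the class defined by these assumptions. Under Assumption 1 alone, the constant $2/3$ is valid.*

At $\alpha=0.05$ the budget in (3) is $0.04$. This is nearly sharp for normal marginals as well: a suitable joint distribution of two normal statistics gives an mdFWER of $0.049$.

**Remark 3.** Suppose that a long initial run of statistics has marginal distribution $N(\theta,1)$. With $Z$ an independent standard normal variable,
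$$E[P_i]=\Pr(|Z|>|T_i|)\le2\Phi(-\theta/\sqrt2).$$
By Markov's inequality, rule (3) rejects the first $\lfloor e^{\theta^2/4}\rfloor$ hypotheses with probability tending to 1 as $\theta\to\infty$. In contrast, the halving sequence has critical value $(\sqrt{2\log2}+o(1))\theta$ at position $\lceil\theta^2\rceil$. The probability that it makes $\theta^2$ rejections tends to 0.

**Remark 4.** The charge cannot be reduced to a higher power of the $p$-value. If $\sum_{j<i}P_j$ in Procedure 1 is replaced by $\sum_{j<i}P_j^s$ with $s>1$, then the supremum of the mdFWER over $n$ and over joint distributions with normal marginals is 1.

## 4 The mdFWER Control With Fixed Critical Constants

We return to constants $\alpha_1,\dots,\alpha_n\in(0,1)$ chosen in advance. Remark 1 of GGR asks whether the common constant $2\alpha/(n+1)$ can be improved. The answer depends on Assumption 2. Define

$$v_1=2,\qquad v_{k+1}=v_k+1/v_k .$$

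Squaring gives $v_n^2=2n+2+\sum_{k<n}v_k^{-2}$, and hence $2n+2\le v_n^2\le2n+2+\frac12\log n$.

**Theorem 3.** *Consider mdFWER control at level $\alpha$ by fixed constants under arbitrary dependence.*

(i) *Over the class defined by Assumption 1, condition (1) is necessary and sufficient. In particular, the largest valid common constant is $2\alpha/(n+1)$.*

(ii) *Over the class defined by Assumptions 1 and 2, it is sufficient that*
$$\alpha_k^2+\tfrac34\sum_{j<k}\alpha_j^2\le\alpha^2,\qquad k=1,\dots,n. \tag{4}$$

(iii) *Over the class in (ii), the largest valid common constant is $2\alpha/v_n\sim\alpha\sqrt{2/n}$.*

The halving sequence satisfies (4) with equality, in agreement with GGR's result that it cannot be raised. However, (4) also admits sequences that are not summable, such as $\alpha_i=0.9\alpha/i$.

## 5 Extension to a First Test at Full Level

In a clinical trial one may have to test the primary hypothesis at the full level $\alpha$. This is possible when the shape of the location family is known. A rejection is then charged the $p$-value of the point midway between the critical value and the observed statistic.

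**Procedure 2 (Directional midpoint procedure).** Start with $\alpha_1=\alpha$.

- Step $i$: Let $c_i=F^{-1}(1-\alpha_i/2)$. If $|T_i|\le c_i$, stop. Otherwise reject $H_i$, declare the sign of $T_i$, and go to Step $i+1$ with
$$\alpha_{i+1}=\alpha_i-2F\Big(-\frac{c_i+|T_i|}2\Big).$$

**Theorem 4.** *Suppose that each $T_i$ follows a symmetric location family whose density is positive, continuous and unimodal. Then Procedure 2 strongly controls the mdFWER at level $\alpha$ under arbitrary dependence.*

For normal marginals and $\alpha=0.05$, the second level exceeds the value $0.025$ of the halving sequence once $|T_1|\ge2.53$. It equals $0.047$ at $|T_1|=4$.

## 6 Clinical Trial Example

GGR analyzed a hypertension trial from Dmitrienko et al. (2005), with $n=8$ ordered contrasts among four doses D1–D4 and a placebo P. We regard the statistics as $t$ statistics, so that Assumptions 1 and 2 hold. Table 1 shows the first four contrasts, since all the procedures have stopped by then.

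**Table 1.** Decisions at $\alpha=0.05$. R: rejected in favor of the dose. NR: not rejected.

| Contrast | $P_i$ | Running sum | $\alpha/2^{i-1}$ | $2\alpha/9=0.0111$ | $2\alpha/v_8=0.0230$ | Rule (3) |
|---|---|---|---|---|---|---|
| D4–P | 0.0008 | 0.0008 | R | R | R | R |
| D3–P | 0.0135 | 0.0143 | R | NR | R | R |
| D2–P | 0.0197 | 0.0340 | NR | – | R | R |
| D1–P | 0.7237 | 0.7577 | – | – | NR | NR |
| Number rejected | | | 2 | 1 | 3 | 3 |

GGR appealed to positive dependence to conclude that D2 is more effective than placebo. Corollary 1 and Theorem 3(iii) each give this conclusion with no assumption on the dependence.

## 7 Conclusions

For symmetric location families and $t$ statistics, directional claims in a fixed sequence can be paid for with the observed $p$-values. The loss in level is a constant factor, whatever the dependence and the length of the sequence. For $z$ and $t$ tests, rule (3) needs only the $p$-values. It does not dominate the fixed constants of Section 4, which can do better when many $p$-values lie just below their thresholds.

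Two constants remain undetermined. The best factor in Theorem 1(i) lies between $3/2$ and $2$, and the best factor in Theorem 2(i) at $\lambda=1$ lies between $5/4$ and $3/2$. Our optimality statements refer to classes of marginal distributions under arbitrary dependence. They do not rule out better procedures for a specified joint model.

## 8 Proofs

**Proof of Lemma 1.** We drop the index $i$, and by symmetry take $\theta>0$. Define $b,c\ge0$ by $F(-b)=x$ and $F(-c)=y$.

(i) Here $R(x)=F(\theta-b)$ and $W(y)=F(-c-\theta)$. If $R(x)>y$, then $\theta-b>-c$, and so $W(y)<F(-b)=x$.

(ii) If $y\le x$, then $W(y)\le y\le x$. So assume $y>x$, that is, $b>c$. Write $T=(Z+\theta)/S$, where $Z$ is standard normal and $S>0$ is independent of $Z$. Put

$$g(z,s)=\mathbf 1\{z\ge bs-\theta\}-\mathbf 1\{z\ge cs\}.$$

By the symmetry of $Z$,

$$Eg(Z,S)=R(x)-y,\qquad Eg(Z-\theta,S)=x-W(y).$$

Let $s_0=\theta/(b-c)$ and $z_0=cs_0$. If $g(z,s)=1$, then $bs-\theta\le z<cs$, so $s<s_0$ and $z\le z_0$. If $g(z,s)=-1$, then $cs\le z<bs-\theta$, so $s>s_0$ and $z\ge z_0$. The density of $Z-\theta$ relative to that of $Z$ is the decreasing function $h(z)=e^{-\theta z-\theta^2/2}$. Therefore $g(z,s)\{h(z)-h(z_0)\}\ge0$, and

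$$x-W(y)=E[g(Z,S)h(Z)]\ge h(z_0)\{R(x)-y\}.$$

This implies (2). ∎

**Proof of Lemma 2.** We drop the index $i$. We have $\Pr(C,\,Q>x)\ge(m-R(x))_+$. Since $\Pr(T=0)=0$, we also have $\Pr(D,\,Q>y)\ge(d-W(y))_+$. Hence

$$E[\min(Q,d);C]\ge\int_0^d(m-R(x))_+\,dx,\qquad E[Q;D]\ge\int_0^m(d-W(y))_+\,dy .$$

In the rectangle $0<x<d$, $0<y<m$, the first integral is the area of $\{R(x)\le y\}$ and the second is the area of $\{W(y)\le x\}$. By (2), these two sets cover the rectangle. This proves the first inequality. For the second, $W(y)\le y$ gives $E[Q;D]\ge\int_0^d(d-y)\,dy=d^2/2$. ∎

**Proof of Lemma 3.** Let $C_j=G\cap\{\tau>j\}$ and $D_j=G\cap\{\tau=j\}$ have probabilities $m_j$ and $d_j$. Then $m_{j-1}=m_j+d_j$, $m_{k-1}=\Pr(G)$ and $m_n=0$. The expectation in the lemma equals

$$\sum_{j=k}^n\Big\{E[Q_j;D_j]+\tfrac12E[Q_j;C_j]\Big\}.$$

If $H_j$ is false, averaging the two inequalities of Lemma 2 shows that the $j$th term is at least

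$$\tfrac12m_jd_j+\tfrac14d_j^2=\tfrac14(m_{j-1}^2-m_j^2).$$

If $H_j$ is true, then $m_j=0$ and $Q_j$ is uniform on $(0,1/2)$. The $j$th term is then at least $\int_0^\infty(d_j-2x)_+\,dx=d_j^2/4$, which is the same bound. These bounds sum to $\Pr(G)^2/4$. ∎

For lower bounds we use repeated application of Fréchet's bound for the intersection of two events.

**Lemma 4.** *Fix the marginal distributions. For each $i$, let $A_i$ and $B_i$ be disjoint events determined by $T_i$. Over all joint distributions, the largest probability of*

$$\bigcup_{i=1}^n(B_1\cap\dots\cap B_{i-1}\cap A_i) \tag{5}$$

*is $M_1$, where $M_{n+1}=0$ and*

$$M_i=\Pr(A_i)+\min\{\Pr(B_i),M_{i+1}\}.$$

*If $\Pr(B_i)\ge r$ for all $i<n$, then $M_1\ge\min\{r,\sum_i\Pr(A_i)\}$.*

**Proof of Lemma 4.** Put $K_{n+1}=\emptyset$ and $K_i=A_i\cup(B_i\cap K_{i+1})$, so that (5) is $K_1$. Backward induction gives $\Pr(K_i)\le M_i$.

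Suppose that a joint law of $(T_{i+1},\dots,T_n)$ attains $M_{i+1}$. Couple the indicators of $B_i$ and $K_{i+1}$ so that the less probable event is contained in the other. Then draw $T_i$ and $(T_{i+1},\dots,T_n)$ from their conditional laws given their respective indicators. This preserves both laws and attains $M_i$. The last statement follows from the recursion by induction. ∎

For fixed constants $\alpha_i$, the event of an error is (5) with

$$A_i=\{P_i\le\alpha_i,\ \theta_iT_i\le0\},\qquad B_i=\{P_i\le\alpha_i,\ \theta_iT_i>0\}. \tag{6}$$

**Proof of Theorem 1.** (i) Let $\mathcal E$ be the event of an error. On $\mathcal E$ we have $\tau<\infty$ and $Q_\tau+\frac12\sum_{j<\tau}Q_j\le\alpha/2$. Lemma 3 with $k=1$ gives $\Pr(\mathcal E)^2/4\le\alpha\Pr(\mathcal E)/2$. Thus $\Pr(\mathcal E)\le2\alpha$.

For the lower bound we use a construction that applies to any $\gamma$ and $\lambda$. Let $\theta_1>0$ and $\theta_2=0$, and let $U$ be uniform on $(0,1)$. Put

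$$T_1=\theta_1-F^{-1}(U),\qquad P_2=\begin{cases}\gamma-U,&U<\gamma,\\ U,&U\ge\gamma.\end{cases} \tag{7}$$

Then $P_2$ is uniform, and an independent random sign gives $T_2$ its null distribution. On $\{U<\gamma\}$ we have $T_1>0$ and $Q_1=F(F^{-1}(U)-\theta_1)$. Suppose that

$$P_1\le\gamma\quad\text{and}\quad\lambda P_1\le U\qquad\text{on }\{U<\gamma\}. \tag{8}$$

Then Procedure 1 rejects the true hypothesis $H_2$ on this event, which is disjoint from a sign error at $H_1$. Hence

$$\mathrm{mdFWER}\ge\gamma+W_1(\gamma/2). \tag{9}$$

For $\varepsilon>0$, let $F_\varepsilon$ be the symmetric distribution function with $F_\varepsilon(-t)=\frac12(1+t)^{-\varepsilon}$ for $t\ge0$. It satisfies

$$F_\varepsilon(-2t)\ge2^{-\varepsilon}F_\varepsilon(-t),\qquad t\ge0. \tag{10}$$

Take $F=F_\varepsilon$, and choose $\theta_1$ so that $F(-\theta_1)=\gamma/2$. On $\{U<\gamma\}$ we have $Q_1\le\min(U,\gamma/2)$, so (8) holds with $\lambda=1/2$. Also $W_1(\gamma/2)=F(-2\theta_1)\ge2^{-\varepsilon}\gamma/2$. Letting $\varepsilon\to0$ in (9) gives the factor $3/2$.

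(ii) Suppose that the procedure rejects $H_1,\dots,H_k$ at $(p_1,\dots,p_k)\in(0,1)^k$. By monotonicity, on any data it makes every rejection that the fixed constants $p_1,\dots,p_k$ make among the first $k$ hypotheses. These constants must therefore control the mdFWER at level $\alpha$.

Take the location family $F_\varepsilon$, with $\theta_k=0$ and $F_\varepsilon(-\theta_j)=p_j/2$ for $j<k$. For the events (6) we have $\Pr(A_k)=p_k$. For $j<k$ we have $\Pr(B_j)=1/2$ and, by (10), $\Pr(A_j)\ge2^{-\varepsilon}p_j/2$. Lemma 4 gives

$$\alpha\ge\min\Big\{\tfrac12,\ p_k+2^{-\varepsilon}\cdot\tfrac12\sum_{j<k}p_j\Big\}.$$

Since $\alpha<1/2$, letting $\varepsilon\to0$ yields $p_k+\frac12\sum_{j<k}p_j\le\alpha$. The same argument applies to each smaller index, so Procedure 1 rejects $H_1,\dots,H_k$. ∎

**Proof of Theorem 2.** We prove (i) and (ii) together, with $\kappa=1$ for (i) and $\kappa=2$ for (ii). Put $a=\gamma/2$. Let $\mathcal E$ be the event of an error, $e_j=\Pr(\mathcal E,\,\tau=j)$ and $M=\sum_je_j$. On $\mathcal E$,

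$$Q_\tau+\lambda\sum_{j<\tau}Q_j\le a. \tag{11}$$

We must show that $M\le2a+a/(\kappa\lambda)$, and may assume $M>2a$. The method is to integrate (11) over the part of $\mathcal E$, of probability exactly $2a$, on which the error comes latest.

*Step 1: the set of integration.* Let $k$ be the largest index with $\sum_{j\ge k}e_j>2a$. Put

$$C=\mathcal E\cap\{\tau>k\},\qquad m=\Pr(C),\qquad d=2a-m,$$

so that $0\le d<e_k$. Since $T_1$ is continuous, there is an event $D\subset\mathcal E\cap\{\tau=k\}$ of probability $d$. Then $\Pr(C\cup D)=2a$.

The hypotheses $H_1,\dots,H_k$ are all false. Indeed, a true $H_j$ forces $\tau\le j$. This would make $\sum_{i\ge k}e_i$ zero if $j<k$, and at most $\Pr(Q_k\le a)=2a$ if $j=k$. Consequently $e_j\le W_j(a)\le a$ for $j\le k$. In particular, $d<a<m$.

*Step 2: the payment at each position.* Let $j\le k$. For $0<x<e_j$ we have $W_j(a)>x$, and so $R_j(x)\le a$ by (2). By continuity, and because $R_j(0)=0$,

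$$R_j(e_j)\le a. \tag{12}$$

Let $0\le\delta\le e_j$, and let $G\subset\{\theta_jT_j>0\}$ have probability $2a-\delta$. Then

$$E[(Q_j-\delta)_+;G]\ge\int_\delta^{\delta+\kappa(e_j-\delta)}\{2a-\delta-R_j(x)\}\,dx\ge\kappa(a-\delta)(e_j-\delta). \tag{13}$$

The second inequality holds by (12), because the average of $R_j$ over the interval of integration is at most $R_j(e_j)$. For $\kappa=1$ this follows from monotonicity. For $\kappa=2$ it follows from concavity, since the interval has midpoint $e_j$ and lies in $[0,2a]\subset[0,1/2]$.

*Step 3: integration.* Integrating (11) over $C\cup D$ gives

$$2a^2\ge\lambda\sum_{j<k}E[Q_j;C\cup D]+\big\{\lambda E[Q_k;C]+E[Q_k;D]\big\}+E\Big[Q_\tau+\lambda\sum_{k<j<\tau}Q_j;\,C\Big].$$

We bound the three terms on the right.

- By (13) with $\delta=0$, the first is at least $\kappa\lambda a\sum_{j<k}e_j$.
- Since $\lambda\ge1$, we have $\lambda Q_k\ge\lambda(Q_k-d)_++\min(Q_k,d)$. By (13) with $\delta=d$ and by Lemma 2, the second is at least $\kappa\lambda(a-d)(e_k-d)+md$.
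- By Lemma 3, the third is at least $m^2/4$.

Now $\sum_{j\le k}e_j-d=M-2a$, and

$$md+\tfrac14m^2=a^2+ad-\tfrac34d^2\ge a^2+d(a-d).$$

Adding the three bounds, we obtain

$$a^2\ge\kappa\lambda a(M-2a)+d\{a-d-\kappa\lambda(e_k-d)\}. \tag{14}$$

*Step 4: the last term of (14) is nonnegative.* On $C$, (11) gives $Q_k\le a/\lambda$. By (12),

$$R_k(a/\lambda)\ge m>a\ge R_k(e_k),$$

so $e_k<a/\lambda$. Thus $\lambda(e_k-d)\le a-d$, which settles the case $\kappa=1$.

If $\kappa=2$, then $R_k(x)/x$ is nonincreasing by concavity. Comparing its values at $a/\lambda$ and $e_k$ gives $\lambda m/a\le a/e_k$. Therefore

$$2\lambda e_k\le\frac{2a^2}{2a-d}\le a+d,$$

where we used $(a+d)(2a-d)=2a^2+d(a-d)\ge2a^2$. Hence $2\lambda(e_k-d)\le a-d$.

In both cases (14) gives $M-2a\le a/(\kappa\lambda)$. This proves (i) and (ii).

(iii) Use (7) with the Laplace distribution, $F(t)=e^t/2$ for $t\le0$, and with $\theta_1=\log(2\lambda)$. On $\{U<\gamma\}$ we have $P_1=U/\lambda$, so (8) holds. Since $W_1(\gamma/2)=\gamma/(4\lambda)$, the lower bound (9) equals the upper bound in (ii). ∎

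Corollary 1 is the case $\lambda=1$. For the normal example that follows it, use (7) with $F=\Phi$, $\gamma=0.04$ and $\theta_1=\Phi^{-1}(0.04)-\Phi^{-1}(0.02)\approx0.303$. On $[0,\gamma]$, $Q_1$ is a convex function of $U$ with end values 0 and $\gamma/2$, so (8) holds. The right side of (9) is approximately $0.04+\Phi(-2.357)\approx0.0492$.

**Proof of Remark 2.** Let all $\theta_i$ equal $\theta>0$, and let $0<\eta\le\gamma/(1+n\lambda)$. Put

$$A_i=\{T_i<0,\ P_i\le\gamma-n\lambda\eta\},\qquad B_i=\{T_i>0,\ P_i\le\eta\}.$$

Procedure 1 errs on the event (5). We have $\Pr(A_i)\ge(\gamma-n\lambda\eta)/4$, and $\Pr(B_i)\ge1/2$ for large $\theta$. Apply Lemma 4 and let $\eta\to0$. ∎

**Proof of Remark 4.** Fix $z>0$, and define $c$ by $2\Phi(-c)=\gamma/2$. For large $\theta$, let every $T_i$ have distribution $N(\theta,1)$, and put

$$\eta=2\Phi(z-\theta)\le\gamma/2,\qquad n=\lfloor\gamma/(2\lambda\eta^s)\rfloor .$$

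With $A_i=\{T_i\le-c\}$ and $B_i=\{T_i\ge\theta-z\}$, the modified procedure errs on the event (5). As $\theta\to\infty$, both $\log\eta$ and $\log\Pr(A_i)$ are asymptotic to $-\theta^2/2$. Since $s>1$, it follows that $n\Pr(A_i)\to\infty$. By Lemma 4, the mdFWER can be at least $\Pr(B_i)=\Phi(z)$, and $z$ is arbitrary. ∎

**Proof of Theorem 3.** (i) Let $k$ be the index of the first true null hypothesis, or $k=n$ if there is none. By the Bonferroni inequality, the mdFWER is at most the left side of (1). Necessity follows from Theorem 1(ii) at $p_i=\alpha_i$.

For the other parts, apply Lemma 4 to the events (6), and put $b_i=\alpha_i/2$. We claim that if $M_{i+1}<1/2$, then

$$M_i\le2b_i\qquad\text{or}\qquad M_i\le y+b_i^2/y\ \text{ for some }y\in[b_i,M_{i+1}]. \tag{15}$$

If $H_i$ is true, then $M_i=2b_i$. If it is false, then $M_i=W_i(b_i)+y$ with $y=\min\{R_i(b_i),M_{i+1}\}$. For $y<b_i$ this is at most $2b_i$. For $y\ge b_i$, (2) and continuity give $W_i(y)\le b_i$, and convexity gives $W_i(b_i)\le b_iW_i(y)/y\le b_i^2/y$. This proves (15).

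(ii) By (15), $M_i^2\le\max\{\alpha_i^2,\ M_{i+1}^2+\frac34\alpha_i^2\}$ whenever $M_{i+1}<1/2$. Backward induction and (4) give

$$M_i^2\le\max_{k\ge i}\Big\{\alpha_k^2+\tfrac34\sum_{i\le j<k}\alpha_j^2\Big\}\le\alpha^2,$$

which also keeps $M_i$ below $1/2$ at each stage.

(iii) Let $b_i=b=\alpha/v_n$ for all $i$. We have $M_n\le v_1b$, and $y+b^2/y$ is increasing for $y\ge b$. By (15) and induction, $M_{n+1-k}\le v_kb\le\alpha$ for $k=1,\dots,n$.

Conversely, take Laplace marginals with $\theta_n=0$ and $\theta_{n-k}=\log v_k$ for $1\le k<n$. For any $b$ with $v_nb\le1/2$,

$$R_{n-k}(b)=v_kb,\qquad W_{n-k}(b)=b/v_k .$$

By Lemma 4, the common constant $2b$ can give an mdFWER of $v_nb$. This exceeds $\alpha$ when $b$ is slightly larger than $\alpha/v_n$. Since the mdFWER is nondecreasing in $b$, no larger constant is valid. ∎

**Proof of Theorem 4.** For a level $\beta\in(0,1)$, let $c=c(\beta)=F^{-1}(1-\beta/2)$. For $t>c$, put

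$$\psi(\beta,t)=\beta-2F\big(-(c+t)/2\big)>0 .$$

This is increasing in $t$. If $f$ is the density of $F$, then $c'(\beta)=-1/\{2f(c)\}$, and unimodality gives

$$\frac{\partial\psi}{\partial\beta}=1-\frac{f((c+t)/2)}{2f(c)}\ge\frac12 .$$

Let $\mathcal E_i(\beta)$ be the event that the procedure errs when it is started at $H_i$ with level $\beta$, and let $\mathcal E_{n+1}(\beta)=\emptyset$. Raising $\beta$ preserves every rejection and raises every later level, so $\mathcal E_i(\beta)$ increases with $\beta$.

We show by backward induction that $\Pr\{\mathcal E_i(\beta)\}\le\beta$ for all $\beta$. If $H_i$ is true, an error requires its rejection, which has probability $\beta$. Otherwise take $\theta_i>0$, by symmetry. The monotonicity just established gives

$$\mathcal E_i(\beta)\subset\{T_i<-c\}\cup\{T_i>c+2\theta_i\}\cup\mathcal E_{i+1}\big(\psi(\beta,c+2\theta_i)\big).$$

Each of the first two events has probability $F(-c-\theta_i)$. The level in the third is not random and equals $\beta-2F(-c-\theta_i)$, which bounds its probability by the induction hypothesis. The three bounds add up to $\beta$. ∎
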